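# Virtual Leaders in Leaderless Consensus of Lipschitz Nonlinear Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether Lipschitz nonlinear agents that reach consensus on a strongly connected graph converge to a trajectory of one uncontrolled agent, called a virtual leader. They need not, even when consensus is exponential. A two-step algorithm is given that guarantees a virtual leader. It solves the usual consensus LMI with the state matrix shifted by an explicit amount. For agents with sufficiently many identical axes, the resulting bound on the Lipschitz constant is exact, apart from the borderline value. Above it, every protocol whose inputs have zero weighted sum fails for some time-varying nonlinearity, even if the protocol is nonlinear, dynamic and centralized. For the standard linear protocol with the same gain on each axis, a smooth time-invariant nonlinearity suffices. Two examples are analyzed, one of them a network of single-link manipulators.

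## 1. Introduction

For identical linear agents, consensus theory describes both the agreement and the motion agreed upon. Under the standard relative-state protocol, the weighted average of the states solves the equation of an uncontrolled agent, and all agents converge to it [2, 3].

For nonlinear agents, many conditions ensure that the disagreement decays [4, 5, 6]. In particular, Li, Liu, Fu and Xie [1] reduce global consensus of high-order Lipschitz agents to one linear matrix inequality (LMI). They observe that the final consensus value is generally unknown, and for that reason turn to graphs with a leader. This leaves a prior question: is the common motion asymptotic to any trajectory of the agent? The average obeys the agent's equation only up to a vanishing perturbation [7], whose effect may accumulate.

The closest earlier results concern asymptotic phase. Normal hyperbolicity provides it when the disagreement decays faster than the contraction along the consensus manifold [8, 9]. Related sufficient conditions appear in the theories of inertial manifolds [10] and weighted shadowing [11]. For underactuated agents, however, the consensus rate cannot in general be raised at will. These results do not say whether some other protocol could succeed when their rate conditions are out of reach.

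In this paper, we address this design problem. We show that it suffices to replace $A$ in the LMI of [1] by $A+\frac{\nu}{1+\theta}I$. Here $\nu$ locates the first vertical gap in a pseudospectrum of the agent, and $\theta\in[0,1]$ measures the smoothness of the nonlinearity. Compared with normal hyperbolicity, modes beyond the first gap play no role, and the required rate is halved when $\theta=1$. The main result is the converse. For agents with sufficiently many axes and an unknown time-varying nonlinearity, no protocol whose inputs have zero weighted sum improves on the resulting critical Lipschitz constant. We know of no earlier converse of this kind.

Section 2 collects notation. Section 3 gives the design, and Section 4 proves the converse. Section 5 extends the converse to time-invariant nonlinearities under the linear protocol. Examples are given in Section 6 and conclusions in Section 7.

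## 2. Concepts and Notation

We write $M_{[m]}=I_m\otimes M$, and $M^*$ for the conjugate transpose. Norms are Euclidean or induced. The exceptions are the Frobenius norm $\|\cdot\|_F$, with inner product $\langle\cdot,\cdot\rangle$, and the sum of singular values $\|\cdot\|_*$. The letter $C$ denotes constants that may change from line to line.

The directed graph $\mathcal G$ has $N\ge2$ nodes, adjacency matrix $[a_{ij}]$ and Laplacian $\mathcal L$. It is strongly connected throughout. Let $r$ be the positive vector with $r^T\mathcal L=0$ and $\sum r_i=1$, and put $R=\mathrm{diag}(r)$. A bar denotes the weighted average, so that $\bar x=\sum r_ix_i$. We put $e_i=x_i-\bar x$.

**Lemma 1** [4]. The number
$$a(\mathcal L)=\min_{r^T\xi=0,\ \xi\ne0}\frac{\xi^T(R\mathcal L+\mathcal L^TR)\xi}{2\xi^TR\xi}$$
is positive. For an undirected graph it is the smallest nonzero eigenvalue $\lambda_2$ of $\mathcal L$.

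**Lemma 2** [12, 13]. Let $M$ be complex and $D$ real. If $M+D\Delta$ is Hurwitz for all complex $\Delta$ with $\|\Delta\|\le\alpha$, then some Hermitian $P>0$ satisfies
$$MP+PM^*+\alpha^2DD^T+P^2<0.$$
Consequently $\dot w=(M_{[m]}+D_{[m]}\Delta(t))w$ is uniformly exponentially stable whenever $\|\Delta(t)\|\le\alpha$, with Lyapunov function $w^*P_{[m]}^{-1}w$.

## 3. Global Consensus with a Virtual Leader

Fix real matrices $A,B,D$, with $A$ of size $n\times n$. Consider the agents
$$\dot x_i=A_{[m]}x_i+D_{[m]}f(t,x_i)+B_{[m]}u_i,\qquad i=1,\dots,N.\tag{1}$$
Each agent has $m$ *axes* with the same linear part, which $f$ may couple. The model of [1] has $m=1$ and $f$ independent of $t$.

Let $\mathcal F_0(\alpha)$ be the class of functions $f$ that are measurable in $t$ and $\alpha$-Lipschitz in $x$, with $f(t,0)$ bounded. For $0<\theta\le1$, let $\mathcal F_\theta(\alpha)$ be the subclass in which $\partial_xf$ is globally $\theta$-Hölder in $x$, with some constant independent of $t$. The protocol of [1], applied on each axis, is
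$$u_i=cK_{[m]}\sum_{j=1}^Na_{ij}(x_i-x_j).\tag{2}$$

**Definition 1.** A *free trajectory* is a solution of $\dot x_0=A_{[m]}x_0+D_{[m]}f(t,x_0)$. A solution of the network *has a virtual leader* if it exists for all $t\ge0$ and some free trajectory satisfies $x_i(t)-x_0(t)\to0$ for every $i$.

Put $G(s)=(sI-A)^{-1}D$. Call $\mu\ge0$ *admissible* if the line $\mathrm{Re}\,s=-\mu$ contains no eigenvalue of $A$ and $\alpha\sup\|G(s)\|<1$ on that line. All large $\mu$ are admissible. Define
$$\nu(\alpha)=\inf\{\mu\ge0:\ \mu\text{ is admissible}\}.$$

**Algorithm 1.** Given $\alpha>0$ and $\theta\in[0,1]$, proceed as follows.

1) With $b=\nu(\alpha)/(1+\theta)$, find $P>0$ and $\tau>0$ such that
$$\begin{bmatrix}(A+bI)P+P(A+bI)^T-\tau BB^T+\alpha^2DD^T&P\\P&-I\end{bmatrix}<0,\tag{3}$$
and set $K=-\frac12B^TP^{-1}$.

2) Take $c\ge\tau/a(\mathcal L)$.

With $b=0$ this is the first algorithm of [1]. Let $\alpha^*(\theta)\in[0,\infty]$ be the supremum of those $\alpha$ for which step 1) is feasible, or $0$ if there are none. Since $\nu$ is nondecreasing, step 1) is feasible for all $0<\alpha<\alpha^*(\theta)$.

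**Theorem 1.** Suppose that (3) is feasible, and construct (2) by Algorithm 1. For every $m\ge1$ and $f\in\mathcal F_\theta(\alpha)$, every solution reaches consensus exponentially and has a virtual leader. It can be chosen so that
$$\|x_0(t)-\bar x(t)\|\le C\|e(0)\|^{1+\theta}\qquad(t\ge0),$$
with $C$ independent of the initial state.

**Proof.** The matrix $P_{[m]}$ solves (3) for the $m$-axis data, and $\nu(\alpha)$ is unchanged. We may therefore take $m=1$.

Let $V=\sum r_ie_i^TP^{-1}e_i$ and $\xi_i=P^{-1}e_i$. As in [1], we use $\sum r_i\xi_i=0$, Lemma 1 and
$$2\xi_i^TD[f(t,x_i)-f(t,\bar x)]\le\xi_i^T(\alpha^2DD^T+P^2)\xi_i$$
to obtain
$$\dot V\le\sum r_i\xi_i^T(AP+PA^T+\alpha^2DD^T+P^2-\tau BB^T)\xi_i\le-2b'V.$$
Here we can take $b'>b$, because (3) is strict.

Since $\sum r_iu_i=0$,
$$\dot{\bar x}=A\bar x+D[f(t,\bar x)+h],\qquad h=\sum r_if(t,x_i)-f(t,\bar x).$$
We have $\|h\|\le C\|e\|^{1+\theta}$. For $\theta=0$ this is the Lipschitz bound, and for $\theta>0$ the linear Taylor terms cancel. Choose an admissible $\mu<(1+\theta)b'$. Then $e^{\mu t}h$ has $L_2$ norm at most $C\|e(0)\|^{1+\theta}$.

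Define
$$\phi(t,z)=e^{\mu t}[f(t,\bar x+e^{-\mu t}z)-f(t,\bar x)-h(t)]$$
for $t\ge0$, and $\phi=0$ for $t<0$. Let $\Gamma$ be the Fourier multiplier $G(\mathrm i\omega-\mu)$ on $L_2(\mathbb R)$. As $\alpha\|\Gamma\|<1$, the map $z\mapsto\Gamma\phi(\cdot,z)$ is a contraction. Its fixed point satisfies
$$\dot z=(A+\mu I)z+D\phi(t,z),\qquad \|z\|_{L_2}+\|\dot z\|_{L_2}\le C\|e(0)\|^{1+\theta}.$$
Hence $z(t)\to0$ and $\sup\|z\|\le C\|e(0)\|^{1+\theta}$. Substitution shows that $x_0=\bar x+e^{-\mu t}z$ is free. ∎

**Remark 1.** The fixed-point step is the $L_2$ form of the Lyapunov–Perron method, as in [10]. Step 1) does not involve the graph, so the design remains decoupled in the sense of [1].

## 4. Necessity of the Shift

This section considers general protocols
$$\dot v=F(t,v,x),\quad v(0)=v_0,\qquad u_i=U_i(t,v,x),\tag{4}$$
where $x=(x_1,\dots,x_N)$. The maps $F$ and $U_i$ are piecewise continuous in $t$ and locally Lipschitz in $(v,x)$, locally uniformly in $t$. They may use all absolute states and may mix the axes.

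**Definition 2.** The protocol (4) is *conservative* if $\sum r_iu_i(t)=0$ for every continuous signal $x(\cdot)$ fed into it.

The protocol (2) is conservative. So are odd nonlinear couplings and symmetric adaptive edge weights on undirected graphs.

**Theorem 2.** Let $\theta\in[0,1]$, $\alpha>\alpha^*(\theta)$ and $m\ge4n^2+n+4$. For every strongly connected graph and every conservative protocol (4), there are $f\in\mathcal F_\theta(\alpha)$ and an initial state whose solution has no virtual leader.

For this section and the next, fix
$$\alpha^*(\theta)<\alpha_1<\alpha_2<\alpha,\qquad\nu=\nu(\alpha_1),\qquad b=\nu/(1+\theta).$$
Thus (3) is infeasible with the parameters $(\alpha_1,b)$.

The proof uses two lemmas. The first keeps two agents apart by a multiple of $e^{-bt}$, whatever their inputs. The second amplifies a signal of size $e^{-\nu t}$ to order one. States on $n$ axes are written as $n\times n$ matrices, with one column per axis.

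**Lemma 3.** There are $h,c_0>0$ and a rule that selects a matrix $E_j$, with $\|E_j\|_F\le1$, from the value $X(jh)$, such that the following holds. For every locally integrable input $U$, the solution of
$$\dot X=AX+\alpha_2\|X\|_FDE_j+BU\quad(jh\le t<(j+1)h),\qquad X(0)=I,$$
satisfies $\|X(t)\|_F\ge c_0e^{-bt}$.

**Proof.** Write $A_b=A+bI$. The matrices in (3), for $P>0$ and $\tau>0$, form a convex set that misses the open cone of negative definite matrices. Hence some nonzero $Z=[Z_{kl}]\ge0$ has nonnegative inner product with all of them. Letting $\tau\to\infty$, and scaling $P$ up and down, gives
$$Z_{11}B=0,\qquad A_b^TZ_{11}+Z_{11}A_b+Z_{12}+Z_{12}^T\ge0,\qquad \mathrm{tr}\,Z_{22}\le\alpha_1^2\,\mathrm{tr}(D^TZ_{11}D).$$
In particular $Z_{11}\ne0$. Write $Z_{11}=YY^T$, with $Y$ of full column rank $k\le n$. Since $Z\ge0$, we have $Z_{12}=YW^T$ with $WW^T\le Z_{22}$.

Put $S=A_b^TY+W$, so that $SY^T+YS^T\ge0$. This quadratic form vanishes on $\ker Y^T$, so the matrix annihilates $\ker Y^T$, and therefore so does $S^T$. Thus $S^T=HY^T$ for some $H$. With $g=\|D^TY\|_F$, we have obtained
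$$Y^TA_b=HY^T-W^T,\qquad H+H^T\ge0,\qquad Y^TB=0,\qquad\|W\|_F\le\alpha_1g.$$

Let $\tilde X=e^{bt}X$ and $\Xi=Y^T\tilde X$. The input drops out of the equation for $\Xi$:
$$\dot\Xi=H\Xi-W^T\tilde X+\alpha_2\|\tilde X\|_FY^TDE_j.$$
If $g=0$, then $\dot\Xi=H\Xi$, so $\|\Xi\|_F$ is nondecreasing and we are done.

Otherwise, take a polar decomposition $\Xi(jh)=S_jQ_j$, with $S_j\ge0$ and $Q_jQ_j^T=I_k$. Select $E_j=D^TYQ_j/g$. Since $\|D^TYQ_j\|_F=g$ and $\|WQ_j\|_F=\|W\|_F$,
$$\langle Q_j,\dot\Xi\rangle\ge\mathrm{tr}(HS_j)+\langle Q_j,H(\Xi(t)-\Xi(jh))\rangle+(\alpha_2-\alpha_1)g\|\tilde X\|_F.$$
The trace is nonnegative. Moreover $\|\dot\Xi\|_F\le C\|\tilde X\|_F$, so the second term is at least $-C\int_{jh}^t\|\tilde X\|_F$. Integration gives
$$\langle Q_j,\Xi(t)-\Xi(jh)\rangle\ge\big((\alpha_2-\alpha_1)g-Ch\big)\int_{jh}^t\|\tilde X\|_F\ge0$$
for a small $h$ independent of $j$ and $U$. Therefore
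$$\|\Xi(t)\|_*\ge\langle Q_j,\Xi(t)\rangle\ge\mathrm{tr}\,S_j=\|\Xi(jh)\|_*.$$
By induction, $\|\Xi(t)\|_*\ge\|Y\|_*>0$ for all $t$. ∎

**Lemma 4.** Suppose that $\nu>0$. There are smooth real functions $\Delta(t)$, $d(t)$ and $p(t)$ on $\mathbb R$, and times $0\le a_k<t_k<t_k+1<a_{k+1}$, with the following properties.

(i) $\|\Delta\|\le\alpha_2$, and $\Delta$, $d$ and each of their derivatives are bounded.

(ii) If $w(t)\in\mathbb R^{4n}$ solves $\dot w=A_{[4]}w+D_{[4]}(\Delta w+d\,g)$ with a scalar input $g$, then $\frac{d}{dt}(p^Tw)=\|p\|g$.

(iii) $\|p(a_k)\|\le1$, and $\|p(t)\|\ge e^{\nu t}$ on $[t_k,t_k+1]$.

**Proof.** Let $\Omega$ be the open set of non-eigenvalues $s$ of $A$ with $\alpha_2\|G(s)\|>1$. For all but finitely many $\sigma\in[-\nu,0]$, the line $\mathrm{Re}\,s=\sigma$ contains a point where $\|G\|\ge1/\alpha_1$. Such points form a bounded set. Hence every line with $\sigma\in[-\nu,0]$ contains a limit $s'$ of such points.

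Since $G$ is rational, $\|G(s)\|$ has a limit in $[1/\alpha_1,\infty]$ as $s\to s'$. So $\Omega$ contains a punctured neighborhood of $s'$. The open set $\mathrm{Re}\,\Omega$ therefore contains an interval $[-\nu',\gamma]$ with $\nu'>\nu$ and $\gamma>0$.

For each $s\in\Omega$, some unit vector $p\in\mathbb C^n$ satisfies $\|p^*(sI-A)\|<\alpha_2\|p^*D\|$. By compactness, $[-\nu',\gamma]$ is covered by finitely many open intervals $I_j$, with unit vectors $p_j$, real $\omega_j$ and $\epsilon>0$, such that
$$\|p_j^*((\sigma+\mathrm i\omega_j)I-A)\|<(\alpha_2-\epsilon)\|p_j^*D\|\qquad(\sigma\in I_j).$$
Take a minimal cover and order it from left to right. Then only consecutive intervals meet. Choose smooth $\chi_j$ supported in $I_j$ with $\sum\chi_j^2=1$ on $[-\nu',\gamma]$. Let $\varepsilon_j$ be the first or second basis vector of $\mathbb C^2$, according to the parity of $j$.

For a smooth $\sigma:\mathbb R\to[-\nu',\gamma]$, put
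$$\pi=\sum_j\chi_j(\sigma(t))e^{\mathrm i\omega_jt}\varepsilon_j\otimes p_j,\qquad \eta=\pi^*(\sigma I-A_{[2]})-\dot\pi^*.$$
The nonzero summands occupy different blocks. Hence $\|\pi\|=1$, $\|\pi^*D_{[2]}\|\ge\min_j\|p_j^*D\|>0$, and
$$\|\eta\|\le(\alpha_2-\epsilon)\|\pi^*D_{[2]}\|+C|\dot\sigma|\le\alpha_2\|\pi^*D_{[2]}\|$$
provided $|\dot\sigma|$ is small enough. Define
$$d=\frac{D_{[2]}^T\pi}{\|D_{[2]}^T\pi\|^2},\qquad\Delta=d\,\eta,\qquad p=e^{-\int_0^t\sigma}\,\pi.$$
Then $\|\Delta\|\le\alpha_2$, $\dot p^*=-p^*(A_{[2]}+D_{[2]}\Delta)$ and $p^*D_{[2]}d=\|p\|$. Identifying each complex axis with two real axes gives (ii).

Finally, let $\sigma$ alternate between $-\nu'$ and $\gamma$, using two fixed slow transition profiles. This gives (i). A long enough stay at $-\nu'$ makes $\|p(t)\|\ge e^{\nu t}$ on a unit interval. A long enough stay at $\gamma$ then makes $\|p\|\le1$. Repeating these steps gives (iii). ∎

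**Proof of Theorem 2.**

*Step 1: the nonlinearity.* Let $J=n^2+1$. Divide the state into $y\in\mathbb R^{n\times n}\cong\mathbb R^{J-1}$ and $w^1,\dots,w^J\in\mathbb R^{4n}$. On any remaining axes, set $f=0$. Choose initial states with $y_1-y_2=I$, $\bar y=0$ and all $w_i^l=0$.

Let $\ell=(\min r_i)^{-1/2}$. Take a smooth $\varsigma\ge0$ that equals $1$ for $\|y\|\le\ell$ and vanishes for $\|y\|\ge2\ell$. Put
$$\psi(y)=\big(\varsigma(y)y,\ 1-\varsigma(y)\|y\|^2\big)\in\mathbb R^J.$$
Choose $h_0\in(0,1)$ with $e^{(\|A\|+\alpha_2\|D\|)h_0}\le4/3$. Take a smooth nonzero $\chi_0\ge0$ supported in $(0,h_0)$, and put $\chi(t)=\sum_k\chi_0(t-t_k)$.

In terms of the network signals $X=y_1-y_2$ and $\rho=(\sum r_i\|y_i\|^2)^{1/2}$, define the components of $f$ by
$$f^y=\alpha_2\frac{\langle X(t),y\rangle}{\|X(t)\|_F}E_j\qquad(jh\le t<(j+1)h),\tag{5}$$
$$f^{w^l}=\Delta(t)w^l+\delta\,\chi(t)e^{-\nu t}\,\psi_l\!\left(\frac y{\rho(t)}\right)d(t).\tag{6}$$
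If $\nu=0$, set $f^{w^l}=0$ instead.

First regard (5) and (6) as feedback laws. On each sampling interval, the closed loop is a locally Lipschitz differential equation on the set $y_1\ne y_2$. The difference $X$ satisfies the equation of Lemma 3. Hence, along the maximal solution, $\|X\|_F\ge c_0e^{-bt}$ and $\rho\ge c_1e^{-bt}$, with $c_1>0$ independent of $\delta$.

Now freeze the resulting signals $X(t)$, $\rho(t)$ and $E_j$. Then (5) and (6) define an ordinary function $f(t,x)$, and by uniqueness it produces the same solution. If that solution escapes in finite time, set $f=0$ afterwards.

The linear terms of $f$ form a block-diagonal matrix of norm at most $\alpha_2$. The remaining term has Lipschitz constant at most $C\delta e^{-\nu t}\rho^{-1}\le C\delta$. Its Jacobian has $\theta$-Hölder constant at most $C\delta e^{-\nu t}\rho^{-1-\theta}\le C\delta$, because $\nu=(1+\theta)b$. So $f\in\mathcal F_\theta(\alpha)$ for small $\delta>0$.

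A solution that escapes has no virtual leader. If $\nu=0$, then $\|X\|_F\ge c_0$ and consensus fails. We may thus assume that the solution is global and $\nu>0$.

*Step 2: the average stays at zero.* The protocol is conservative and (5) is linear in $y$, so $\bar y\equiv0$. Since $\|y_i/\rho\|\le\ell$,
$$\sum r_i\psi(y_i/\rho)=\Big(\bar y/\rho,\ 1-\sum r_i\|y_i\|^2/\rho^2\Big)=0.$$
Each $\bar w^l$ therefore solves a homogeneous linear equation, and $\bar w^l\equiv0$. A virtual leader would have to satisfy $w(t)\to0$.

*Step 3: no free trajectory has $w(t)\to0$.* Along a free trajectory, $y$ solves a linear equation whose coefficient has norm at most $\|A\|+\alpha_2\|D\|$. So $\|y(t)-y(t_k)\|\le\|y(t_k)\|/3$ on $[t_k,t_k+h_0]$. Consequently some unit vector $v_k$ satisfies $\langle v_k,y(t)\rangle\ge\|y(t)\|/2$ on this interval.

Put $n_k=(4\ell v_k,1)$ and $\hat y=y/\rho$. On the same interval,
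$$\langle n_k,\psi(\hat y)\rangle=1+\varsigma(\hat y)\big(4\ell\langle v_k,\hat y\rangle-\|\hat y\|^2\big)\ge1.$$
Let $\zeta=(p^Tw^l)_{l=1}^J$. By Lemma 4, $\dot\zeta=\delta\chi e^{-\nu t}\|p\|\psi(\hat y)$, and hence
$$\langle n_k,\zeta(a_{k+1})-\zeta(a_k)\rangle\ge\delta\int\chi_0>0\qquad\text{for all }k.$$
The vectors $n_k$ are bounded and $\|\zeta(a_k)\|\le\|w(a_k)\|$. So $w$ does not tend to zero. ∎

**Remark 2.** The factorization in Lemma 3 follows duality proofs of the Kalman–Yakubovich–Popov lemma [14]. The sampled strategy is in the spirit of extremal aiming [15]. Amplification by alternating growth rates goes back to Perron [16]. For the earlier question of whether nonlinear time-varying controllers improve robust stabilization, see [17].

**Remark 3.** Conservation cannot be dropped. Suppose that (3) holds with $b=0$. Choose a spanning tree, give its root zero input, and let every other agent apply $\tau K_{[m]}(x_i-x_{\mathrm{parent}})$. The Lyapunov function given by $P_{[m]}^{-1}$ shows, by induction on depth, that all agents converge to the root. Thus appointing an actual leader requires no shift.

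## 5. Extensions

The nonlinearity in Theorem 2 depends on time, whereas that of [1] does not. For the protocol (2), this dependence can be removed.

**Theorem 3.** Let $\theta\in[0,1]$, $\alpha>\alpha^*(\theta)$ and $m\ge8n+8$. For every strongly connected graph and all $K$ and $c$, there is a time-invariant $C^\infty$ function $f\in\mathcal F_\theta(\alpha)$ for which some solution of (1), (2) has no virtual leader.

**Proof.** *A slow mode.* Let $-\beta$ be the largest real part of an eigenvalue of $A+c\lambda BK+D\Delta_1$. The maximum is over nonzero eigenvalues $\lambda$ of $\mathcal L$ and complex $\Delta_1$ with $\|\Delta_1\|\le\alpha_2$.

We claim that $\beta\le b$. Otherwise Lemma 2 applies to $M=A+bI+c\lambda BK$ with the constant $\alpha_2$. Its matrix $P$ satisfies
$$c\lambda BKP+(c\lambda BKP)^*\ge-\tau BB^T-\tau^{-1}|c\lambda|^2PK^TKP.$$
For large $\tau$, this $P$ solves (3) with the parameters $(\alpha_1,b)$. So does its real part, a contradiction.

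Take $\lambda$, $\Delta_1$ and an eigenpair $(s_1,v)$ that attain $-\beta$, and let $\mathcal L\xi=\lambda\xi$ with $\xi\neq0$. On two axes, write $y\in\mathbb C^n$ and set $f^y=\Delta_1y$. Then $y_i=\xi_ie^{s_1t}v$ solves the network equations and $\bar y=0$. After scaling, $\rho(t)=e^{-\beta t}$. If $\beta\le0$, consensus fails and we are done. Assume that $0<\beta\le b$.

*The amplifier.* Add the components (6), now with $J=2n+1$ and $w_i^l(0)=0$. Steps 2 and 3 above apply unchanged.

Triangularize $\mathcal L$ on the subspace $r^T\xi=0$. By Lemma 2, the equations for the $w_i^l$ form a cascade of uniformly exponentially stable systems, with forcing $O(\delta e^{-\nu t})$. For small $\delta$, all their entries stay in $[-1,1]$ and tend to zero.

Replace $\Delta(t)w^l$ by $\Delta(t)\,\mathrm{sat}(w^l)$. Here sat is an entrywise smooth 1-Lipschitz function that is the identity on $[-1,1]$ and is constant near $\pm\infty$. This does not change the solution.

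Call the resulting components $g(t,y,w)$, for $t\ge-1$. Recall that $\psi$ is constant outside a compact set and that $\nu\ge(1+\theta)\beta$. So the last term of (6) has first derivatives $O(e^{-\theta\beta t})$ and second derivatives $O(e^{(1-\theta)\beta t})$, jointly in $(t,y)$. Interpolating these bounds shows that the full derivative of $g$ is bounded and $\theta$-Hölder.

*A clock.* Take $s_0\in\Omega$ with $\mathrm{Re}\,s_0=\gamma>0$, and a unit vector $p_0$ with $\|p_0^*(s_0I-A)\|<\alpha_2\|p_0^*D\|$. Put
$$\Delta_0=D^Tp_0\,p_0^*(s_0I-A)/\|D^Tp_0\|^2.$$
Then $\|\Delta_0\|\le\alpha_2$ and $p_0^*(A+D\Delta_0)=s_0p_0^*$. On two further axes, write $z\in\mathbb C^n$, set $f^z=\Delta_0z$, and start every agent at $\Lambda p_0$ with $\Lambda>0$. The $z_i$ remain equal, and $p_0^*z_i=\Lambda e^{s_0t}$.

Let $\varphi\ge-1$ be smooth, constant near $0$, and equal to $\gamma^{-1}\ln$ on $[1,\infty)$. Put $T(z)=\varphi(|p_0^*z|/\Lambda)$. Its gradient is $O(1/\Lambda)$ and its Hessian is bounded. Replace $g(t,y,w)$ by $g(T(z),y,w)$.

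The resulting $f$ is smooth and time-invariant, with a $\theta$-Hölder Jacobian. Its Lipschitz constant is at most $\alpha_2+C\delta+C/\Lambda$, which is below $\alpha$ for suitable $\delta$ and $\Lambda$. Since $T(z_i(t))=t$, the solution is unchanged.

Suppose that $(z,y,w)$ is a virtual leader. Then $p_0^*(z-z_1)$ is a multiple of $e^{s_0t}$ that tends to zero, so it vanishes and $T(z(t))=t$. Also $w\to0$, so the saturation is eventually inactive. This contradicts Step 3. ∎

## 6. Examples

Both examples have $m=1$ and a fixed time-invariant nonlinearity.

**Example 1.** Let
$$A=\mathrm{diag}(0,0,-1),\qquad B=D=\begin{bmatrix}I_2\\0\end{bmatrix}.$$
Here $\|G(s)\|=1/|s|$, so $\nu(\alpha)=\alpha$. The third diagonal entry of (3) forces $b<1$. Conversely, for $b<1$ the matrix $P=\mathrm{diag}(1,1,1-b)$ works with large $\tau$. So the algorithm of [1] gives consensus for every Lipschitz constant, while $\alpha^*(\theta)=1+\theta$.

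Given $\alpha>1$, choose $\kappa>1$ and $\delta>0$ with $\kappa+\delta\le\alpha$. Consider the agents
$$\dot q_i^\pm=\kappa|\sin q_i^\pm|+\delta\max(\pm w_i,0)+u_i^\pm,\qquad\dot w_i=-w_i.$$

**Proposition 1.** If the numbers $w_i(0)$ include both signs, then no locally integrable inputs with $\sum r_iu_i=0$ produce a virtual leader.

**Proof.** Along a free trajectory, at least one of $q^\pm$ solves $\dot q=\kappa|\sin q|$ and is therefore bounded. It suffices to show that consensus makes both averages unbounded.

For either sign, $\dot{\bar q}=\kappa\sum r_i|\sin q_i|+c_1e^{-t}$ with $c_1>0$. If $\bar q$ is bounded, it increases to a limit $q_\infty$. By consensus, $\sin q_\infty=0$. The gap $g=q_\infty-\bar q$ satisfies $g\ge c_1e^{-t}$. For any $\kappa'\in(1,\kappa)$ and large $t$, it also satisfies
$$\dot g\le-\kappa'\sum r_i|q_i-q_\infty|\le-\kappa'g.$$
These two bounds are incompatible. ∎

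So for $\theta=0$, a single nonlinearity defeats all conservative inputs above the threshold, even inputs chosen with full knowledge of $f$.

**Example 2.** Consider rigid frictionless single-link manipulators, with the angle measured from the upright position and both state equations coupled:
$$x_i=(q_i,p_i),\qquad A=0,\qquad B=D=I_2,\qquad f(q,p)=(p,\sin q).$$
Here $\alpha=\theta=\nu(\alpha)=1$. Let $\mathcal G$ be undirected, and take $P=I$ and $K=-I/2$. The LMI of [1] requires $\tau>2$, and (3) requires $\tau>3$. So consensus is global for $c\lambda_2>2$, and every solution has a virtual leader for $c\lambda_2>3$.

**Proposition 2.** On every connected undirected graph, if $2<c\lambda_2<3$, then some solution has no virtual leader.

**Proof.** Put $\beta=c\lambda_2/2-1\in(0,\frac12)$. Then $\|e(t)\|\le e^{-\beta(t-s)}\|e(s)\|$ for $t\ge s$. Write $\bar x=(q,p)$ and $E=p^2/2+\cos q-1$. Taylor expansion gives $|\dot p-\sin q|\le\|e\|^2$ and
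$$|\dot E|\le|p|\|e\|^2,\qquad\dot E=-\frac{p\sin q}{2N}\sum(q_i-q)^2+O(|p|\|e\|^3).\tag{7}$$
Since $p^2\le2(E+2)$, it follows that $p$ is bounded and that $E$ has a limit $E_\infty$, locally uniformly in the initial state. Thus $E_\infty$ is continuous, and it takes both signs.

Suppose that every solution has a virtual leader. Free trajectories of zero energy converge to an upright equilibrium. Hence so does every solution with $E_\infty=0$.

*Choice of a solution.* At an upright equilibrium, the network Jacobian is symmetric, with eigenvalues $\pm1-c\lambda_i/2$, where $\lambda_1=0$. The largest negative one is $-\beta$, and its eigenspace $\mathcal S$ lies in $\{\bar x=0\}$. A solution converging to this equilibrium either approaches it tangentially to $\mathcal S$ or lies on its strong stable manifold [18, Chs. IX–X]. That immersed manifold has codimension at least two.

A generic segment from $\{E_\infty>0\}$ to $\{E_\infty<0\}$ misses these countably many manifolds. The first zero of $E_\infty$ on it gives a solution $x^*$ that converges, say to $0$, tangentially to $\mathcal S$. It is a limit of solutions $x^k$ with $E_\infty>0$.

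*Passage near the equilibrium.* Fix $\kappa\in(2\beta,1)$ and $\beta<\beta'<2\beta\kappa/(\kappa+2\beta)$. Then $2\beta'<\kappa$. In the region $\|\bar x\|,\|e\|\le\delta$, the equation for $e$ differs from its linearization by $O(\delta)\|e\|$. For small $\delta$, the cone of half-angle $\pi/4$ about $\mathcal S$ is forward invariant there. Inside the cone, the $\mathcal S$-component of $e$ decays at rate at most $\beta'$.

Shift time so that $x^*$ stays in the region with $\delta/2$ in place of $\delta$, and $e^*(0)$ is interior to the cone. Let $T=T_k$ be the first time at which $\|\bar x^k\|=\delta$. Then $T_k\to\infty$. Uniformly for large $k$, on $[0,T]$,
$$\|e(t)\|\le Ce^{\beta'(T-t)}\|e(T)\|,\qquad\|\bar x(t)\|\le C\omega(t),\quad\omega(t)=e^{-2\beta t}+e^{-\kappa(T-t)}.\tag{8}$$

The first bound comes from the cone. For the second, $u=q+p$ and $v=q-p$ satisfy $\dot u=u+g$ and $\dot v=-v-g$, with $|g|\le\delta^2\|\bar x\|+e^{-2\beta t}$. Integrate $v$ from $0$ and $u$ from $T$, and use $\omega(s)\le e^{\kappa|t-s|}\omega(t)$. The number $M=\max_{[0,T]}(|u|+|v|)/\omega$ then satisfies
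$$M\le C+2(\delta^2M+1)/(1-\kappa),$$
which bounds $M$ for small $\delta$. The same estimate shows that $T$ is finite, since otherwise $\bar x\to0$ and $E_\infty=0$.

Put $t_*=\kappa T/(\kappa+2\beta)$. By (8), $\|e(T)\|\ge e^{-\beta'T}/C$, and so
$$|E(t_*)|\le Ce^{-4\beta t_*}=o(\|e(T)\|^2).$$
By (7) and (8), $|\dot E|/\|e(T)\|^2$ is at most $Ce^{-(\kappa-2\beta')(T-t)}$ on $[t_*,T]$. After $T$ it is at most $Ce^{-2\beta(t-T)}$.

*The energy lost in one turn.* Along a subsequence, $\bar x^k(T_k+\cdot)$ converges locally uniformly to a nonconstant free trajectory $x^0$ that tends to $0$ as $t\to-\infty$. Its velocity is $p^0=\pm2\,\mathrm{sech}(t-t_0)$. Also $e^k(T_k+\cdot)/\|e^k(T_k)\|$ converges to a nonzero solution of
$$\dot{\hat e}_i=\partial_xf(x^0)\hat e_i-\frac c2\sum_j\mathcal L_{ij}\hat e_j,\qquad\sum\hat e_i=0.$$

Since $\partial_xf$ has zero trace, the vector with entries $\det(\dot x^0,\hat e_i)$ solves $\dot\xi=-\frac c2\mathcal L\xi$. Its norm is nonincreasing and, by (8), tends to zero as $t\to-\infty$. So it vanishes. Hence $\hat e_i=\xi_i\dot x^0$, where $\xi$ is a nonzero solution of the same equation with $\sum\xi_i=0$.

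Dominated convergence in (7), followed by integration by parts, gives the Melnikov-type integral
$$\lim_k\frac{E_\infty(x^k)}{\|e^k(T_k)\|^2}=-\frac1{2N}\int_{\mathbb R}\|\xi\|^2(p^0)^3\dot p^0\,dt=-\frac c{8N}\int_{\mathbb R}(p^0)^4\,\xi^T\mathcal L\xi\,dt<0.$$
The boundary terms vanish because $\|\xi\|^2(p^0)^4\le\|\hat e\|^2(p^0)^2\to0$ at both ends. This contradicts $E_\infty(x^k)>0$. ∎

## 7. Conclusion

Exponential consensus of Lipschitz agents need not lead to a trajectory of the agent. Shifting the consensus LMI by $\nu(\alpha)/(1+\theta)$ restores this property on every strongly connected graph. With sufficiently many axes, the resulting critical Lipschitz constant cannot be improved by any conservative protocol when $f$ may depend on time. It cannot be improved by the protocol (2) even when $f$ is time-invariant. The borderline value $\alpha=\alpha^*(\theta)$, and the exact limit for general agents with few axes, are not settled here.
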